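# Parametric component detection across bandwidths: a maximum principle for penalized local slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform adaptive LASSO of Wang and Kulasekera declares a varying coefficient parametric when its penalized local linear slope vanishes. We ask how this decision depends on the bandwidth $h$ when only slopes are penalized and the adaptive weights are held fixed. An *island* is a bounded region of the location–bandwidth plane in which a slope is nonzero and on whose boundary it vanishes. Among symmetric kernels and positive penalties $\gamma(h)$ satisfying mild smoothness conditions, we show that no data set has an island if and only if there is one covariate, the kernel is a Student $t_\nu$ density, and $\gamma(h)\propto h^\nu$. In particular, the Gaussian kernel fails for every such penalty. With one covariate and no penalty, the slope obeys a maximum principle exactly for the Student and Gaussian kernels. The maximum principle holds in finite samples and extends to the leading coefficient of local polynomial fits under smooth, strictly convex losses. For several covariates, a partial residual version gives selections that are nested in $h$ and, under standard conditions, simultaneously consistent over a wide range of bandwidths.

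*AMS subject classification:* 62G08

*Keywords:* Parametric component detection; Adaptive LASSO; Local linear smoothing; Maximum principle; Scale space; Student kernel

## 1. Introduction

Varying coefficient models let the effect of each covariate change with an index variable. For a response $Y$, covariates $X\in\mathbb R^p$ and an index $U$, the model is

$$Y=X^\top\beta(U)+\varepsilon,\qquad E(\varepsilon\mid U,X)=0. \tag{1}$$

If some components of $\beta(\cdot)$ are constant, (1) is a varying-coefficient partially linear model. Since such components can be estimated at the parametric rate, it is useful to find them.

Wang and Xia [19] combined kernel smoothing with shrinkage to select variables in (1). Wang and Kulasekera [18] introduced the uniform adaptive LASSO (ULASSO), which places an $L_1$ penalty on the local linear slopes and calls a coefficient parametric when its estimated slopes are all zero. Li, Ke and Zhang [13] studied structure identification by penalized local fitting in high dimensions. The theory in these papers follows a single sequence of bandwidths.

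A local slope, however, is not the derivative of the fitted curve. In the Boston housing analysis of [18], one coefficient has zero slopes at the cross-validated bandwidth although its confidence band contains no constant. So it is not evident that the slopes behave like derivatives of increasingly smooth curves as the bandwidth grows. This raises the following question. *Can further smoothing turn a parametric coefficient into a varying one, and can the kernel and the penalty be chosen so that variation never appears from nothing?*

For convolution smoothers, questions of this type belong to scale space theory. The Gaussian kernel creates no new features as the bandwidth increases [12,16], and it is characterized by this property [1,10]. Hall, Minnotte and Zhang [9] describe the failure for compactly supported kernels. The Cauchy kernel satisfies a weaker form of causality, the maximum principle for harmonic functions [7,8], and Student kernels are Poisson kernels of degenerate elliptic equations [2]. The closest statistical work is that of Chaudhuri and Marron [3,4]. They obtained causality for Gaussian regression smoothers of convolution type and pointed out that it can fail for local linear curves, even with the Gaussian kernel. These results do not cover local slopes under an arbitrary design, nor nonlinear estimators such as penalized or local likelihood fits.

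We prove a maximum principle for such estimators and, for local linear least squares, determine exactly when it holds within a broad class of kernels. Once the slope is penalized, the Gaussian kernel loses its usual distinguished role. The Student kernels are the only ones left, and their degrees of freedom dictate how the penalty must grow with the bandwidth. The mechanism is a Cauchy–Riemann type equation in the variable $u+\mathrm ih$, where $u$ is the location and $h$ is the bandwidth.

Section 2 defines the estimator, states the results and gives a procedure for several covariates. Section 3 contains two examples, and Section 4 concludes. The proofs are collected in the Appendix.

## 2. Methodology

A *data set* is any finite collection $(U_i,X_i,Y_i)\in\mathbb R\times\mathbb R^p\times\mathbb R$, $i=1,\dots,n$. Theorems 1–3 are deterministic and put no restriction on the range of the index.

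### 2.1. The ULASSO slope surface

Let $K_h(\cdot)=K(\cdot/h)/h$. For detecting parametric components alone, [18] suggests omitting the penalty on the levels. The estimator $(\hat a,\hat b)$ at $(u,h)$ then minimizes

$$\frac12\sum_{i=1}^n\big[Y_i-X_i^\top\{a+b(U_i-u)\}\big]^2K_h(U_i-u)+\gamma(h)\sum_{j=1}^p|b_j|. \tag{2}$$

We let the tuning parameter depend on $h$. The adaptive weights of [18] are held fixed as $h$ varies, so they can be absorbed into the covariates.

Let $\mathcal D$ be the open set of points $(u,h)$, $h>0$, at which the quadratic part of (2) is strictly convex. On $\mathcal D$ the minimizer is unique and continuous. An **island** is a connected component of $\{(u,h)\in\mathcal D:\hat b_j(u,h)\neq0\}$, for some $j$, whose closure is a compact subset of $\mathcal D$. It represents variation that is reported in some windows but disappears when the window is shrunk, enlarged or shifted.

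A continuous function satisfies the **maximum principle** if, on every compact subset $Q$ of its domain, both its maximum and its minimum are attained on $\partial Q$. A slope with this property has no islands.

When $p=1$, put $k_i=K_h(U_i-u)$ and

$$M=\frac{\sum U_iX_i^2k_i}{\sum X_i^2k_i},\qquad Z=\sum(U_i-M)X_iY_ik_i,\qquad V=\sum(U_i-M)^2X_i^2k_i .$$

Then, on $\mathcal D$,

$$\hat b=\operatorname{sgn}(Z)\,\{|Z|-\gamma(h)\}_+/V. \tag{3}$$

The coefficient is **declared parametric at** $(h,\gamma)$ if $|Z(u,h)|\le\gamma$ for every $u\in\mathbb R$. We set $Z=0$ when $\sum X_i^2k_i=0$.

For $p=1$ we also consider a general loss $\rho$ and a degree $d\ge1$. Write $\pi(t)=(1,t,\dots,t^d)^\top$ and let $\hat\theta=(\hat\theta_0,\dots,\hat\theta_d)^\top$ minimize

$$\sum_{i=1}^n\rho\{Y_i,X_i\,\theta^\top\pi(U_i)\}K_h(U_i-u)+\gamma(h)|\theta_d|. \tag{4}$$

Centering the polynomial at $u$ does not change its leading coefficient. Hence $\hat\theta_d=\hat b$ when $d=1$ and $\rho(y,\eta)=(y-\eta)^2/2$.

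### 2.2. Technical assumptions and theoretical properties

We use the following conditions.

**C1.** $K$ is a continuous symmetric density that is positive exactly on $(-L,L)$, where $0<L\le\infty$. It is twice continuously differentiable on $(0,L)$, and $K(t)\to0$ as $t\to L$.

**C2.** $\gamma(\cdot)$ is positive and twice continuously differentiable on $(0,\infty)$.

**C3.** Each $\rho(Y_i,\cdot)$ is nonnegative and three times continuously differentiable, with a positive second derivative. Moreover, $\sum_i\rho\{Y_i,X_i\theta^\top\pi(U_i)\}\to\infty$ as $\|\theta\|\to\infty$.

By the *Student kernel* with $\nu>0$ degrees of freedom we mean

$$K(t)=c_\nu(1+t^2)^{-(\nu+1)/2}.$$

Kernels differing only in scale are identified, since rescaling $K$ amounts to rescaling $h$.

**Remark 1.** Condition C1 covers the Epanechnikov, biweight, triangular, tricube, Laplace, logistic, Gaussian and Student kernels. For least squares, C3 only requires $d+1$ distinct index values with $X_i\ne0$. For the logistic and Poisson deviances, it requires that the unweighted maximum likelihood estimate exist and be unique.

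Our first result gives the maximum principle.

**Theorem 1** (*Maximum principle*). *Let $p=1$ and $d\ge1$, and assume C3. The leading coefficient $\hat\theta_d$ from (4) satisfies the maximum principle on $\{h>0\}$ in each of the following cases.*

1. *$K$ is the Student kernel and $\gamma(h)=\gamma_0h^\nu$ with $\gamma_0\ge0$.*
2. *$K$ is Gaussian and $\gamma\equiv0$.*

*In the first case, for all $u\in\mathbb R$ and $h\ge h_0>0$,*

$$\inf_{x\in\mathbb R}\hat\theta_d(x,h_0)\le\hat\theta_d(u,h)\le\sup_{x\in\mathbb R}\hat\theta_d(x,h_0). \tag{5}$$

The next theorem shows that, for the ULASSO, there are no other possibilities.

**Theorem 2** (*Characterization*). *Consider (2) with a kernel satisfying C1.*

1. *Assume C2. No data set with $p$ covariates has an island if and only if $p=1$, $K$ is a Student kernel with some $\nu>0$, and $\gamma(h)=\gamma_0h^\nu$ for some $\gamma_0>0$.*
2. *Let $p=1$ and $\gamma\equiv0$. The local linear slope satisfies the maximum principle on $\mathcal D$ for every data set if and only if $K$ is a Student or Gaussian kernel.*

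We can also compare the decisions at two given bandwidths.

**Theorem 3** (*Persistence of the decision*). *Let $p=1$, $0<h_1<h_2$ and $\gamma_1,\gamma_2>0$. Consider the property that every data set declared parametric at $(h_1,\gamma_1)$ is also declared parametric at $(h_2,\gamma_2)$.*

1. *For the Student kernel, the property holds if and only if $\gamma_2/\gamma_1\ge(h_2/h_1)^\nu$.*
2. *If $K$ satisfies C1, is nonincreasing on $[0,\infty)$, and decays faster than every power, then the property fails for all $\gamma_1,\gamma_2$.*

**Remark 2.** The Student kernel ties the slope to the level through an exact identity. Let $z=u+\mathrm ih$ and $\partial_z=(\partial_u-\mathrm i\partial_h)/2$. This complex parametrization is familiar for the Cauchy family [14]. If $a$ is the local constant fit and $p=1$, then

$$\partial_z(h^{-\nu}Z)=(z-M)\Big(h^{-\nu}\sum_iX_i^2k_i\Big)\partial_za .$$

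Lemma 2 proves this identity and its population version. One consequence is that, for a bounded index, a population slope vanishing identically at one fixed bandwidth forces the coefficient to be constant.

**Remark 3.** Another finite-sample characterization of kernels in regression is that of Pinelis [15], which concerns preservation of monotonicity at a fixed bandwidth. The property studied here links different bandwidths. It is a form of weak causality in the sense of [7], and we do not claim that the number of sign changes of the slope is monotone in $h$.

### 2.3. Implementation and tuning parameter selection

By Theorem 2, joint fitting of $p\ge2$ coefficients always admits islands. We therefore treat the coefficients one at a time. Compute a pilot estimator $\tilde\beta$ once and form the partial residuals

$$Y_i^{(j)}=Y_i-\sum_{k\ne j}X_{ik}\tilde\beta_k(U_i).$$

Apply (2) to $(U_i,X_{ij},Y_i^{(j)})$, using the Student kernel and $\gamma(h)=\gamma_nh^\nu$. Let $\hat B_2(h)$ be the set of $j$ that are not declared parametric. As in [18], $B_2$ denotes the set of nonconstant coefficients. For consistency we add one condition.

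**C4.** The observations are i.i.d. from (1), $p$ is fixed, and $\beta$ is continuous on $[0,1]$. The index has a bounded density $f$ on $[0,1]$, the function $E(\|X\|^2\mid U=u)$ is bounded, and $E(\|X\|^4+\|X\|^2\varepsilon^2)<\infty$. For each $j$, $f(u)E(X_j^2\mid U=u)>0$ for almost every $u\in[0,1]$.

**Theorem 4** (*Simultaneous selection consistency*). *For every data set and every pilot, $\hat B_2(h_2)\subseteq\hat B_2(h_1)$ whenever $h_1\le h_2$. Suppose in addition that C4 holds, that $\max_i\|\tilde\beta(U_i)-\beta(U_i)\|=O_p(c_n)$ with $c_n\to0$, and that $h_n\to0$ and $\gamma_n$ satisfy*

$$\gamma_n=o(n),\qquad \sqrt n\,h_n^{-\nu-1}+nc_nh_n^{-\nu}=o(\gamma_n).$$

*Then, for every fixed $\bar h>0$,*

$$P\{\hat B_2(h)=B_2\text{ for all }h\in[h_n,\bar h]\}\to1 .$$

Under its conditions, Theorem 1 of [18] provides a pilot with $c_n=n^{-2/5}\sqrt{\log n}$. With the Cauchy kernel ($\nu=1$) we may then take $\gamma_n=n/\log n$ and $h_n=n^{-1/4}\log n$. Every data-driven bandwidth in $[h_n,\bar h]$ gives consistent detection. Uniformity in the bandwidth is usually obtained from empirical process bounds, as in [6]. Here it suffices to check the two endpoints.

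## 3. Numerical examples

The examples in this section are exact calculations.

### 3.1. Two clusters

Take $U=\pm\delta$, $X=1$ and $Y=\pm y$, with $y>0$. Writing $k_\pm=K_h(\delta\mp u)$, we have

$$Z(u,h)=4\delta y\,\frac{k_+k_-}{k_++k_-}. \tag{6}$$

If $1/K$ is convex, with the value $\infty$ allowed, then (6) is largest at $u=0$. The smallest penalty giving a parametric decision is therefore $2\delta yK_h(\delta)$. Table 1 shows the factor by which it changes when $h$ is doubled. By Theorem 3, the Cauchy factor is at most 2 for every data set.

**Table 1.** Change in the critical penalty when $h$ is doubled. A dash means that both penalties are zero.

| $\delta/h$ | 0.5 | 0.9 | 1.5 | 3 | 5 |
|---|---|---|---|---|---|
| Epanechnikov | 0.63 | 2.10 | $\infty$ | – | – |
| Gaussian | 0.55 | 0.68 | 1.16 | 14.6 | 5895 |
| Cauchy | 0.59 | 0.75 | 1.04 | 1.54 | 1.79 |

### 3.2. The Epanechnikov kernel

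For the kernel used in the simulations of [18], islands require no gaps or other irregularities in the design.

**Proposition 1.** *Let $p=1$, let $K$ be the Epanechnikov kernel, and assume C2. Fix any design with all $X_i\neq0$. If $u_0-h_0$ and $u_0+h_0$ are observed index values with at least four distinct index values strictly between them, then some response vector has an island containing $(u_0,h_0)$.*

## 4. Conclusion

We have determined, under C1 and C2, when slope penalization can report variation that is cut off from all finer and coarser bandwidths. This is avoided exactly by fitting one coefficient at a time, with a Student kernel and a penalty proportional to $h^\nu$. The same choice works for local likelihood and for higher derivatives.

Our results do not cover a simultaneous penalty on the levels or discontinuous kernels. The decision studied here uses all locations $u$, whereas [18] implements it at the observed index values. We also leave open whether heavy-tailed kernels outside the Student family can have the two-bandwidth property of Theorem 3.

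## Appendix

Throughout, $z=u+\mathrm ih$, $s=\nu+1$ and $w_t=w_t(z)=|t-z|^{-s}$. For the Student kernel,

$$K_h(t-u)=c_\nu h^\nu w_t,\qquad \partial_zw_t=\frac s2\,\frac{w_t}{t-z}. \tag{7}$$

For real functions $f$ and $g$, the Jacobian is

$$J(f,g)=f_ug_h-f_hg_u=-4\operatorname{Im}\big(\overline{\partial_zf}\,\partial_zg\big). \tag{8}$$

The first lemma is a version of the classical argument that maps with a one-signed Jacobian have monotone coordinates; see [11].

**Lemma 1.** *Let $g$ be continuous on an open set $O\subset\mathbb R^2$, and let $f$ and $g$ be $C^2$ on $O'=\{g\neq0\}$. Suppose that $J(f,g)\le0$ on $O'$, and that $\nabla g=0$ on every open subset of $O'$ on which $J(f,g)$ vanishes. Then $g$ satisfies the maximum principle on $O$.*

**Proof.** Suppose $\max_Qg>\max_{\partial Q}g$ for a compact $Q\subset O$. Choose a nondegenerate interval $[c_1,c_2]$ strictly between these two numbers and not containing zero. Let $\chi$ be smooth, positive on $(c_1,c_2)$ and zero elsewhere.

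On $O'\cap\operatorname{int}Q$, the form $f\chi(g)\,dg$ is $C^1$ and compactly supported. Stokes' theorem gives $\int_Q\chi(g)J(f,g)=0$. Hence $J(f,g)=0$ on the open set $\Omega=\{z\in Q:c_1<g(z)<c_2\}$. Thus $g$ is locally constant on $\Omega$ and takes only countably many values there.

On the segment from a maximizer to its nearest point of $\partial Q$, however, $g$ takes every value in $(c_1,c_2)$. This is a contradiction. The minimum is treated in the same way. □

**Lemma 2.** *Let $\mu\ne0$ be a finite positive measure and $\sigma$ a finite signed measure, both compactly supported in $\mathbb R$. Put*

$$S=\int w_t\,d\mu,\quad M=\frac1S\int tw_t\,d\mu,\quad a=\frac1S\int w_t\,d\sigma,\quad T=\int(t-M)w_t\,d\sigma .$$

*Then $\partial_zT=(z-M)S\,\partial_za$. The function $\Lambda(h)=\sup_u|T(u,h)|$ is nonincreasing, and it vanishes at some $h$ only if $\sigma$ is a multiple of $\mu$.*

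**Proof.** Let $r=\sigma-a\mu$, so that $\int w_t\,dr=0$ and $T=\int tw_t\,dr$. Put $\zeta=(s/2)\int w_t(t-z)^{-1}dr$. Differentiating both identities and using $t/(t-z)=1+z/(t-z)$ gives

$$S\,\partial_za=\zeta,\qquad \partial_zT=z\zeta-MS\,\partial_za=(z-M)\zeta .$$

By (8), $J(a,T)=-4h|\zeta|^2/S$, so Lemma 1 applies to $T$. Also $T\to0$ as $|z|\to\infty$. Applying the maximum principle on large half-discs in $\{h\ge h_0\}$ shows that $\Lambda$ is nonincreasing.

If $\Lambda(h_0)=0$, then $T=0$ on $\{h>h_0\}$. Since $z\ne M$, the function $a$ equals a constant $c$ there. Thus the convolution of $\sigma-c\mu$ with a probability density vanishes. The Fourier transform of $\sigma-c\mu$ is therefore zero near the origin. It is entire, so $\sigma=c\mu$. □

**Lemma 3.** *Under C1, $tK'(t)/K(t)$ is not constant on $(0,L)$. If $L=\infty$, the functions $K$, $tK'$ and $t^2K''$ are linearly independent on $(0,\infty)$.*

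**Proof.** If $tK'/K$ were constant, $K$ would be a multiple of a power of $t$. This is incompatible with $0<K(0)<\infty$ and $K(L-)=0$.

If $L=\infty$, a nontrivial linear relation would make $x\mapsto K(e^x)$ a bounded solution on $\mathbb R$ of a homogeneous linear equation of order at most two with constant coefficients. Such a solution is constant or sinusoidal. It cannot have the distinct limits $K(0)$ and $0$ at $-\infty$ and $\infty$. □

To construct counterexamples with $p=1$, put $G=Z/\gamma$ in the penalized case and $G=Z/V$ in the unpenalized case. It suffices to find a compact $Q\subset\mathcal D$ and a point $z_0\in Q$ such that

$$G(z_0)>\max_{\partial Q}G,\qquad\text{with }G(z_0)>0\text{ in the penalized case.} \tag{9}$$

Without a penalty, (9) contradicts the maximum principle. With a penalty, multiply the responses by a positive constant so that $G(z_0)>1\ge\max_{\partial Q}G$. By (3), $\hat b(z_0)>0$ and $\hat b\le0$ on $\partial Q$. The component of $\{\hat b\neq0\}$ containing $z_0$ is then an island.

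**Lemma 4.** *Let $p=1$ and assume C1 with $L=1$, and C2 in the penalized case. Consider a design with all $X_i\neq0$ that contains the index values $u_0\pm h_0$. Let $I=\{i:|U_i-u_0|<h_0\}$, and let $M^\circ$ be $M$ computed from $I$ alone. Suppose that the $k_i$, $i\in I$, are $C^1$ near $z_0=(u_0,h_0)$. Suppose also that*

$$\psi=\big((U_i-M^\circ)k_i\big)_{i\in I},\qquad\partial_u\psi,\qquad\partial_h\psi$$

*are linearly independent at $z_0$. Then (9) holds for some responses.*

**Proof.** After shifting and rescaling, $z_0=(0,1)$. On $\{h+|u|\le1\}$ only the observations in $I$ receive weight. On this set and near $z_0$, $G$ agrees with a $C^1$ function whose value and gradient at $z_0$ can be prescribed through the responses in $I$. Choose these responses, and set the others to zero, so that the resulting function is $G_0=h+o(|z-z_0|)$ on this set.

Consider the rectangle

$$Q=\{1-\epsilon\le h+u\le1+\epsilon',\ \ 1-\epsilon\le h-u\le1+\epsilon'\}.$$

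When $\epsilon'=0$, its two lower sides, $h\pm u=1-\epsilon$, satisfy $h\le1-\epsilon/2$ and $|z-z_0|\le\epsilon$. Hence $G_0<1$ on them for small $\epsilon$. By continuity this persists for small $\epsilon'>0$. We may also assume that $Q\subset\mathcal D$ and $|M|<1$ on $Q$.

Now take responses with $X_iY_i=\mp1$ at one observation with $U_i=\pm1$, and zero elsewhere. They give

$$Z=-(1-M)K_h(1-u)-(1+M)K_h(1+u).$$

The corresponding function $G_1$ is nonpositive on $Q$, zero at $z_0$, and strictly negative on the two upper sides. For large $N$, the function $G_0+NG_1$ equals 1 at $z_0$ and is less than 1 on $\partial Q$. □

**Proof of Theorem 1.** By C3, the criterion is strictly convex and locally uniformly coercive. Hence $\hat\theta$ is unique and continuous in $z$. Put $r_i=-X_i\rho'\{Y_i,X_i\hat\theta^\top\pi(U_i)\}$, where primes on $\rho$ refer to its second argument. Let $e_0,\dots,e_d$ be the coordinate vectors.

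*Student kernel.* Divide (4) by $c_\nu h^\nu$. The weights become $w_i=w_{U_i}$, and the penalty no longer depends on $z$. On $\{\hat\theta_d\ne0\}$,

$$\sum_ir_iw_i\,\pi(U_i)=(\gamma_0/c_\nu)\operatorname{sgn}(\hat\theta_d)\,e_d . \tag{10}$$

The right side is locally constant. The Hessian $H=\sum_i\rho_i''X_i^2w_i\,\pi(U_i)\pi(U_i)^\top$ is positive definite, so $\hat\theta$ is $C^2$ on this set. Differentiating (10) and using (7),

$$H\,\partial_z\hat\theta=\frac s2\sum_ir_iw_i\frac{\pi(U_i)}{U_i-z}.$$

Each entry of $\{\pi(t)-\pi(z)\}/(t-z)$ is a polynomial in $t$ of degree at most $d-1$. By (10), such polynomials are annihilated by the weights $r_iw_i$. Therefore

$$H\,\partial_z\hat\theta=\zeta\,\pi(z),\qquad \zeta=\frac s2\sum_i\frac{r_iw_i}{U_i-z}. \tag{11}$$

Let $P_k(t)=\kappa_kt^k+\kappa_k't^{k-1}+\cdots$, with $\kappa_k>0$ and $0\le k\le d$, be the real orthonormal polynomials for the masses $\rho_i''X_i^2w_i$ at the points $U_i$. Then $H^{-1}\pi(z)$ is the coefficient vector of $t\mapsto\sum_kP_k(z)P_k(t)$. Consequently,

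$$\partial_z\hat\theta_d=\zeta\kappa_dP_d(z),\qquad \partial_z\hat\theta_{d-1}=\zeta\{\kappa_d'P_d(z)+\kappa_{d-1}P_{d-1}(z)\}.$$

The Christoffel–Darboux formula [17, Theorem 3.2.2], evaluated at $z$ and $\bar z$, states that

$$\kappa_{d-1}\operatorname{Im}\{P_d(z)\overline{P_{d-1}(z)}\}=\kappa_d\,h\sum_{k<d}|P_k(z)|^2 .$$

Together with (8), it gives

$$J(\hat\theta_{d-1},\hat\theta_d)=-4h\kappa_d^2\,|\zeta|^2\sum_{k<d}|P_k(z)|^2\le0 .$$

Equality forces $\zeta=0$ and hence $\nabla\hat\theta=0$. Lemma 1 now yields the maximum principle.

To prove (5), multiply the normalized criterion by $|z|^s$ and let $|z|\to\infty$. All weights tend to 1. If $\gamma_0=0$, then $\hat\theta$ converges to the unweighted fit. If $\gamma_0>0$, comparison with $\theta=0$ gives $|\hat\theta_d|=O(|z|^{-s})$. In both cases $\hat\theta_d$ has a limit at infinity, which is also its limit along the line $h=h_0$. The maximum principle on large half-discs gives (5).

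*Gaussian kernel.* Use the coordinates $x_1=u/h^2$ and $x_2=-1/(2h^2)$. Up to a common factor, the weights are $w_i=\exp(x_1U_i+x_2U_i^2)$. Define $H$ with these weights and put $R_k=\sum_ir_iw_iU_i^k$. The score equations are $R_0=\dots=R_d=0$, and differentiating them gives

$$H\,\partial_{x_1}\hat\theta=R_{d+1}e_d,\qquad H\,\partial_{x_2}\hat\theta=R_{d+1}e_{d-1}+R_{d+2}e_d .$$

The Jacobian of $(\hat\theta_{d-1},\hat\theta_d)$ in these coordinates is $-R_{d+1}^2$ times a positive principal minor of $H^{-1}$. If it vanishes on an open set, then $\partial_{x_1}\hat\theta=0$ there. It follows that $R_{d+2}=\partial_{x_1}R_{d+1}=0$, and so $\partial_{x_2}\hat\theta=0$. Lemma 1 applies again. □

**Proof of Theorem 2.** Sufficiency in both parts follows from Theorem 1. We prove necessity in five steps, taking $p=1$ in the first four.

*Step 1: compactly supported kernels fail.* Let $L=1$. By Lemma 3 there are $t_1,t_2\in(0,1)$ at which $tK'/K$ takes different values. Use the index values $\pm1,\pm t_1,\pm t_2$, with $X_i=1$ and $z_0=(0,1)$. As functions of $t\in\{\pm t_1,\pm t_2\}$,

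$$\psi=tK,\qquad\partial_h\psi=-tK-t^2K',\qquad\partial_u\psi=-(\partial_uM^\circ)K-tK'.$$

The first two are odd and linearly independent, and the third is even and nonzero. Lemma 4 gives (9). From now on, $L=\infty$.

*Step 2: a family of differential equations.* Fix $h_0>0$ and $\delta>0$. Place observations with $X=1$ and $Y=0$ at $\pm h_0\delta$. For finitely many $t_l>0$ and real $\xi_l$, add observations at $\pm h_0t_l$ with $X=\eta$ and $Y=\pm\xi_l/\eta$.

Write a point of the half-plane as $(h_0x,h_0e^\tau)$. As $\eta\to0$, $V$ converges locally uniformly to a positive limit, and $Z$ converges locally uniformly to $e^{-\tau}F(x,\tau)$, where

$$F=\sum_l\xi_l\big[(t_l-\tilde M)K\{(t_l-x)e^{-\tau}\}+(t_l+\tilde M)K\{(t_l+x)e^{-\tau}\}\big].$$

Here $\tilde M$ is the local mean of the two-point design $\pm\delta$. It is odd in $x$, and

$$m:=\partial_x\tilde M(0,0)=-\delta K'(\delta)/K(\delta).$$

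Since the inequalities in (9) are strict, it suffices to verify them in this limit.

The function $F$ is even in $x$, so $F_x=F_{x\tau}=0$ at the origin. The values of $F,F_\tau,F_{\tau\tau},F_{xx}$ there are $2\sum_l\xi_lf_k(t_l)$, $k=0,1,2,3$, where

$$f_0=tK,\qquad f_1=-t^2K',\qquad f_2=t^2K'+t^3K'',\qquad f_3=tK''+2mK'.$$

In the penalized case put $\phi(\tau)=\log\{e^\tau\gamma(e^\tau)\}$, and evaluate $\phi'$ and $\phi''$ at $\log h_0$. The limit of $Z/\gamma$ has a positive strict local maximum at the origin if

$$F_\tau-\phi'F=0,\qquad -F<0,\qquad F_{xx}<0,\qquad F_{\tau\tau}-(\phi'^2+\phi'')F<0 .$$

Suppose there are no islands. As $(t_l,\xi_l)$ vary subject to the equality, the last three expressions range over a linear subspace of $\mathbb R^3$ that misses the open negative orthant. By separation, this subspace is orthogonal to a nonzero vector $(A_0,A_1,A)$ with nonnegative entries. The corresponding combination of the $f_k$ must then be a multiple of $f_1-\phi'f_0$. Thus, for some $B$,

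$$A_1f_3+Af_2+Bf_1=Cf_0,\qquad C=A_0+A(\phi'^2+\phi'')+B\phi'.$$

If $A_1=0$, Lemma 3 gives $A=B=C=0$ and then $A_0=0$, which is impossible. Normalizing $A_1=1$, we obtain

$$t(1+At^2)K''+\{2m+(A-B)t^2\}K'=CtK\quad(t>0), \tag{12}$$

$$C\ge A(\phi'^2+\phi'')+B\phi'. \tag{13}$$

In the unpenalized case, the conditions $F=F_\tau=0$, $F_{xx}<0$ and $F_{\tau\tau}<0$ give a strict local maximum of the limit of $Z/V$. The same separation argument shows that the maximum principle implies (12).

*Step 3: the kernel.* By Lemma 3, two choices of $\delta$ give values $m\ne\bar m$. Mark the constants of the second equation with bars. Subtraction gives, for some constant $q$,

$$(A-\bar A)t^3K''+\{2(m-\bar m)+qt^2\}K'=(C-\bar C)tK. \tag{14}$$

Suppose $A\ne\bar A$. Multiply the first version of (12) by $1+\bar At^2$ and the second by $1+At^2$, and subtract. This gives a first-order equation with polynomial coefficients in which the coefficient of $K'$ equals $2(m-\bar m)\neq0$ at zero. Hence $R=K'/K$ is a rational function with no pole at zero. By (14),

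$$(A-\bar A)t^3(R'+R^2)+\{2(m-\bar m)+qt^2\}R=(C-\bar C)t$$

as an identity of rational functions on $\mathbb C$.

At a pole of order at least two, the term $t^3R^2$ could not be cancelled. At a simple pole with residue $c$, cancellation of the double pole requires $c^2=c$, so $c=1$. At infinity, $t^3R^2$ dominates all other terms unless $R\to0$. Thus $R$ is a finite sum of terms $1/(t-t_k)$, and $K$ is a polynomial on $(0,\infty)$. This contradicts C1.

Hence $A=\bar A$, and (14) is Pearson's equation

$$(1+\omega t^2)K'=-\kappa tK .$$

Since $K$ is not constant, $\kappa\ne0$. Since $K>0$, the factor $1+\omega t^2$ has no positive root, so $\omega\ge0$. The integrable solutions are Gaussian when $\omega=0$ and Student when $\omega>0$. This proves part 2.

*Step 4: the penalty.* Rescale $K$ to its standard form and apply Step 2 to it. For the Gaussian kernel, $m=\delta^2$ and (12) reads

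$$(1+At^2)(t^2-1)-2m-(A-B)t^2=C .$$

Hence $A=0$, $B=-1$ and $C=-1-2m$. Then (13) gives $\phi'\ge1+2\delta^2$ for every $\delta$, which is impossible.

For the Student kernel, $m=s\delta^2/(1+\delta^2)$ and (12) reads

$$\frac{s(1+At^2)\{(s+1)t^2-1\}}{(1+t^2)^2}-\frac{s\{2m+(A-B)t^2\}}{1+t^2}=C .$$

The double pole forces $A=1$. It follows that $B=-(s+1+2m)$ and $C=-s(1+2m)$. Inequality (13) becomes

$$\phi''+(\phi'-s)(\phi'-1-2m)\le0 .$$

Choose $\delta^2=\nu/(\nu+2)$, so that $1+2m=s$. Since $h_0$ was arbitrary, $\phi''+(\phi'-s)^2\le0$ on all of $\mathbb R$. Equivalently,

$$e^{\phi(\tau)-s\tau}=\gamma(e^\tau)e^{-\nu\tau}$$

is concave. A positive concave function on $\mathbb R$ is constant, so $\gamma(h)=\gamma_0h^\nu$.

*Step 5: several covariates.* Let $p\ge2$, and now let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$. Any scalar data set with an island can be placed in the first coordinate. For each other coordinate, add a separate copy of its design with zero responses. The criterion then separates and the island remains. It therefore suffices to treat the Student kernel with $\gamma(h)=\gamma_0h^\nu$.

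By the optimality conditions, $\hat b=0$ if and only if $\|T\|_\infty\le\gamma_0/c_\nu$, where $w_i=w_{U_i}$ and

$$T=\sum_iw_i(U_iI-\mathbf M)X_iY_i,\qquad \mathbf M=\Big(\sum_iw_iU_iX_iX_i^\top\Big)\Big(\sum_iw_iX_iX_i^\top\Big)^{-1}.$$

Take the observations $(U,X,Y)=(0,e_j,0)$ and $(1,\eta e_j,0)$ for $j\le p$, the observation $(1,e_1+e_2,0)$, and finitely many observations $(t_l,\eta e_2,-\xi_l/\eta)$. Then $\mathcal D$ is the whole half-plane. In the rest of this step, $w_0$ and $w_1$ denote $w_t$ at $t=0$ and $t=1$. As $\eta\to0$, locally uniformly,

$$\mathbf M\to\frac{w_1(e_1+e_2)(e_1+e_2)^\top}{w_0+2w_1},\qquad T_1\to\frac Fg,$$

where now $F=\sum_l\xi_lw_{t_l}$ and $g=2+w_0/w_1$.

The operator $\mathcal L=\partial_u^2+\partial_h^2+(s/h)\partial_h$ annihilates every $w_t$. Hence

$$\mathcal Lg=2\frac{w_0}{w_1}\,\nabla\log w_1\cdot(\nabla\log w_1-\nabla\log w_0).$$

This is positive at $z_0=1+\mathrm i$, because $|\nabla\log w_t|=s/|t-z|$.

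Put $x=t-1$ and $D=1+x^2$. At $z_0$, the five functions $w_t,\partial_uw_t,\partial_hw_t,\partial_u\partial_hw_t,\partial_h^2w_t$, divided by $w_t$, have the same span as

$$1,\quad x/D,\quad 1/D,\quad x/D^2,\quad 1/D^2 .$$

They are therefore linearly independent in $t$. So the value, gradient and Hessian of $F$ at $z_0$ can be prescribed freely, subject only to $\mathcal LF(z_0)=0$.

Give $F$ the value and gradient of $g$, and the Hessian $\nabla^2g-\frac12(\mathcal Lg)I$. Then $F/g$ has a strict local maximum, equal to 1, at $z_0$. For a small disc $Q$ around $z_0$ and small $\eta$, we obtain $T_1(z_0)>\max_{\partial Q}|T_1|$.

Multiplying covariates $2,\dots,p$ by a small constant multiplies $T_2,\dots,T_p$ by that constant and leaves $T_1$ unchanged. We may thus assume $\|T(z_0)\|_\infty>\max_{\partial Q}\|T\|_\infty$. After rescaling the responses, $\hat b=0$ on $\partial Q$ and $\hat b(z_0)\ne0$. Some coordinate therefore has an island. □

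**Proof of Theorem 3.** Apply Lemma 2 to the measures with masses $X_i^2$ and $X_iY_i$ at $U_i$; the case in which all $X_i=0$ is trivial. For the Student kernel, $Z=c_\nu h^\nu T$. Hence $h^{-\nu}\sup_u|Z(u,h)|$ is nonincreasing, which proves sufficiency in part 1.

For necessity use (6). The function $1/K$ is convex, so the ratio of the critical penalties at $h_2$ and $h_1$ is $K_{h_2}(\delta)/K_{h_1}(\delta)$. This tends to $(h_2/h_1)^\nu$ as $\delta\to\infty$. If $\gamma_2/\gamma_1$ is smaller than this limit, suitable $\delta$ and $y$ violate the property.

In part 2, formula (6) and the monotonicity of $K$ give

$$\sup_u|Z(u,h_1)|\le4\delta yK_{h_1}(\delta),\qquad Z(0,h_2)=2\delta yK_{h_2}(\delta).$$

Since $\delta$ and $y$ are arbitrary, the property would imply $K(\lambda t)\ge cK(t)$ for all $t>0$, with $\lambda=h_2/h_1$ and some $c>0$. Iterating gives $K(\lambda^kt)\ge c^kK(t)$. This contradicts decay faster than every power. □

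**Proof of Theorem 4.** Nestedness follows from Theorem 3. Let $\Lambda_j$ be the function $\Lambda$ of Lemma 2 for the $j$th set of partial residuals, so that $j\in\hat B_2(h)$ exactly when $c_\nu\Lambda_j(h)>\gamma_n$. By nestedness, it suffices to show that, with probability tending to one, $\hat B_2(h_n)\subseteq B_2\subseteq\hat B_2(\bar h)$.

For i.i.d. pairs $(U_i,\xi_i)$ with $E\xi_1^2<\infty$, put $W(u)=\sum_i\{\xi_iw_{U_i}-E(\xi_iw_{U_i})\}$. With norms in $L_2(\mathbb R,du)$,

$$E\|W\|^2=O(nh^{1-2s}),\qquad E\|W'\|^2=O(nh^{-1-2s}).$$

Since $\sup_uW^2\le2\|W\|\,\|W'\|$, we obtain

$$\sup_u|W(u)|=O_p(\sqrt n\,h^{-\nu-1}). \tag{15}$$

Write $Y_i^{(j)}=X_{ij}\beta_j(U_i)+\varepsilon_i+\Delta_i$, where $|\Delta_i|\le\|X_i\|\,O_p(c_n)$ uniformly in $i$. Note that $M\in[0,1]$.

Applying (15) with $\xi_i=X_{ij}\varepsilon_i$ and $\xi_i=U_iX_{ij}\varepsilon_i$ shows that the errors contribute $O_p(\sqrt n\,h^{-\nu-1})$ to $\Lambda_j(h)$. By C4, $\sup_uE(\|X\|^2w_U)=O(h^{-\nu})$. Hence, by (15) again, the $\Delta_i$ contribute at most

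$$O_p(c_n)\sup_u\sum_i\|X_i\|^2w_{U_i}=O_p\{c_n(nh^{-\nu}+\sqrt n\,h^{-\nu-1})\}.$$

If $\beta_j$ is constant, its own contribution is zero by the definition of $M$. Therefore $\Lambda_j(h_n)=o_p(\gamma_n)$.

If $\beta_j$ is not constant, apply Lemma 2 to $d\mu=E(X_j^2\mid U=t)f(t)\,dt$ and $d\sigma=\beta_j\,d\mu$. By C4, $\sigma$ is not a multiple of $\mu$, so $T(u_*,\bar h)\ne0$ for some $u_*$. The law of large numbers and the preceding bounds give

$$\Lambda_j(\bar h)/n\ge|T(u_*,\bar h)|+o_p(1).$$

Since $\gamma_n=o(n)$, we have $j\in\hat B_2(\bar h)$ with probability tending to one. □

**Proof of Proposition 1.** Normalize $(u_0,h_0)=(0,1)$ and put $c=M^\circ(0,1)\in(-1,1)$. The three vectors in Lemma 4 are evaluations of polynomials of degree at most three at four or more distinct points. It suffices to show that these polynomials are linearly independent.

The first, $\psi(t)=\frac34(t-c)(1-t^2)$, is nonzero and vanishes at $t=\pm1$. The pair $(\partial_u\psi,\partial_h\psi)$ equals $\frac32(1-c)(1,1)$ at $t=1$ and $\frac32(1+c)(1,-1)$ at $t=-1$. These two vectors are linearly independent, and hence so are the three polynomials. Lemma 4 completes the proof. (For background on the local polynomial fits used throughout, see [5].) □
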